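# Estimation of integral curves that emanate from a saddle point

Claude

*Autonomous unpublished manuscript*

**Abstract:** A vector field of smoothness $s\ge2$ in $\mathbb R^d$ is observed with noise at $n$ uniformly distributed points. We ask how well one can estimate its separatrices, the integral curves that emanate from a hyperbolic saddle with distinct eigenvalues. For Gaussian noise and a compact arc away from the saddle, the local minimax rate is $n^{-\min\{\beta,\,(s+\kappa)/(2s+d)\}}$, where $\beta=s/(2s+d-1)$ and $\kappa$ is a ratio of real parts of eigenvalues at the saddle. At $\kappa=\beta$ there is an additional factor $(\log n)^{1-\beta}$. We also find the rate, with its exact logarithmic factors, for unstable manifolds of higher dimension. The rates are attained by kernel estimators whose bandwidth grows towards the saddle. For $s=2$ and one unstable direction, the behavior of the usual constant bandwidth estimator changes at a different threshold, $\kappa=1/2$.

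*Keywords and phrases:* integral curves, separatrices, unstable manifolds, kernel estimators, minimax rates.

Consider a vector field $v$ in $\mathbb R^d$, $d\ge2$, that is known only through the data
$$V_i=v(X_i)+\zeta_i,\qquad i=1,\dots,n.$$
Motivated by fiber tracking, Koltchinskii, Sakhanenko and Cai [6] estimated the solution of $\dot x=v(x)$ with a given initial point by solving the same equation for the field
$$\hat V(y)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{y-X_i}{h}\Big)V_i.\tag{1}$$
Koltchinskii and Sakhanenko [5] proved limit theorems for the distance from this estimated curve to a region. For $C^2$ fields the rate is $n^{-2/(d+3)}$, which is optimal (Sakhanenko [10]). These results and their recent extensions [2, 8] concern a finite time interval on which the curve does not linger. In [5] this is condition (A5): $|x(t)-x(r)|\ge\gamma|t-r|$.

The condition excludes the curves that determine where all the others go. Curves that enter a saddle point separate initial points with different destinations, and curves that leave it show what those destinations are. Such a curve has no given initial point. It is selected by the unknown field, and it spends infinite time near a zero. How accurately can it be located *far from the saddle*, and how accurately can its distance to a region be estimated?

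We work under the following conditions.

(B1) The $X_i$ are i.i.d. uniform in a bounded open set $G$ of measure one. The $\zeta_i$ are i.i.d., independent of the $X_i$, centered and sub-Gaussian, with nonsingular covariance $\Sigma$.

(B2) A reference field $v_0\in C^s(\mathbb R^d)$, $s\ge2$, has compact support in $G$, and $\|v_0\|_{C^s}<L$.

(B3) $v_0(0)=0$. The eigenvalues of $A_0=v_0'(0)$ are distinct and have nonzero real parts. Exactly $k$ of these real parts are positive, with $1\le k\le d-1$.

(B4) The kernel $K$ is $C^2$, is supported in the unit ball and has integral one. Its moments of orders $1,\dots,\lceil s\rceil-1$ vanish.

Transposition is denoted by $^*$. We choose linear coordinates in which $A_0$ is a normal matrix, and let $P$ be the projection onto its unstable subspace. Fix $T>0$, a small $\rho>0$, and then a much smaller $\varepsilon_0>0$. Put
$$\mathbb B=\{|y|\le2\rho\},\qquad\mathbb S=\{u\in P\mathbb R^d:|u|=\rho\},$$
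$$\mathcal V=\{v:\ \operatorname{supp}v\subset\operatorname{supp}v_0,\ \|v\|_{C^s}\le L,\ \|v-v_0\|_{C^1}\le\varepsilon_0\}.$$

We use the unstable manifold theorem in its standard perturbative form. Every $C^1$ field $v$ with $\|v-v_0\|_{C^1}\le2\varepsilon_0$ has exactly one zero $z_v$ in $\mathbb B$. For each $u\in\mathbb S$ it has exactly one integral curve $x_v(t,u)$ such that
$$Px_v(0,u)=u,\qquad x_v(t,u)\in\mathbb B\quad\text{for all }t\le0.$$
For two such fields,
$$\sup_{t\le T}|x_v(t,u)-x_w(t,u')|\le C(\|v-w\|_\infty+|u-u'|).\tag2$$
Moreover, $\chi(t)=x_v(t,u)-z_v$ satisfies
$$|\chi|\le\sqrt2\,|P\chi|,\qquad c\le\frac d{dt}\log|P\chi|\le C,\qquad t\le0,\tag3$$
with constants that do not depend on $\rho$.

These curves fill the unstable manifold, apart from $z_v$. If $k=1$, there are two of them. The small ball serves only to label the curves, since $T$ is arbitrary. Stable manifolds are covered by replacing $v$ with $-v$.

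Among the real parts of the eigenvalues of $v'(z_v)$, let $\lambda(v)$ be the largest and $-\mu(v)$ the largest negative one. Lemma 1 below shows that
$$|x_{v_0}(t,u)|\asymp e^{\lambda_ut},\qquad t\le0,$$
where $\lambda_u$ is the real part of an unstable eigenvalue. For $\mathcal U\subset\mathbb S$ and $\kappa>0$, let $\mathcal V_\kappa(\mathcal U)$ consist of the $v\in\mathcal V$ with
$$e^{\mu(v)t}\le C_0|x_v(t,u)-z_v|^\kappa,\qquad t\le0,\ u\in\mathcal U,\tag4$$
where $C_0$ is a sufficiently large constant. Condition (4) takes the place of (A5). If $k=1$ or $\mathcal U=\mathbb S$, then by Lemma 1 it says exactly that $\mu(v)/\lambda(v)\ge\kappa$.

The estimator is defined in two steps. From one half of the sample, compute (1) with bandwidth $n^{-1/(2s+d)}$, and let $\hat z$ minimize its norm over $\mathbb B$. From the other half, compute (1) with the variable bandwidth
$$h(y)=\Big(\frac{\omega(y)}{N R(y)}\Big)^{1/(2s+d-1)},\qquad R(y)=\big(|y-\hat z|^2+h_*^2\big)^{1/2},\qquad h_*=N^{-1/(2s+d)}.\tag5$$
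Here $N=n$ and $\omega\equiv1$ unless stated otherwise. Set $\hat X=x_{\hat V}$ if $\|\hat V-v_0\|_{C^1}\le2\varepsilon_0$, and $\hat X=x_{v_0}$ otherwise. Write
$$\beta=\frac s{2s+d-1}.$$

**Theorem 1.** *Assume (B1–4). Fix $u\in\mathbb S$, let $\kappa=\mu(v_0)/\lambda_u$, and put*
$$\varepsilon_n=\begin{cases}n^{-\beta},&\kappa>\beta,\\ n^{-\beta}(\log n)^{1-\beta},&\kappa=\beta,\\ n^{-(s+\kappa)/(2s+d)},&\kappa<\beta.\end{cases}$$
*If $\kappa=\beta$, take $N=n\log n$ in (5). Then*
$$\sup_{v\in\mathcal V_\kappa(\{u\})}\mathbb E_v\sup_{0\le t\le T}|\hat X(t,u)-x_v(t,u)|\le C\varepsilon_n.$$
*If the noise is Gaussian, every estimator has maximal risk at least $c\varepsilon_n$ for large $n$. The lower bound holds already for the point $x_v(0,u)$, and even if $z_v$ and $v'(z_v)$ are known.*

At $t=0$ the error lies in $\ker P$, which is transversal to the unstable manifold. The lower bound is therefore not an effect of the parametrization. The next result treats all the curves at once.

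**Theorem 2.** *Assume (B1–4) and $k\ge2$. Let $\kappa=\mu(v_0)/\lambda(v_0)$, and put*
$$\bar\varepsilon_n=\begin{cases}(\log n/n)^{\beta},&\kappa>\beta,\\ n^{-\beta}\log n,&\kappa=\beta,\\ n^{-(s+\kappa)/(2s+d)},&\kappa<\beta.\end{cases}$$
*If $\kappa\ne\beta$, take $\omega=1+\log(R/h_*)$ in (5). Then*
$$\sup_{v\in\mathcal V_\kappa(\mathbb S)}\mathbb E_v\sup_{u\in\mathbb S,\ 0\le t\le T}|\hat X(t,u)-x_v(t,u)|\le C\bar\varepsilon_n.$$
*If the noise is Gaussian, every estimator has maximal risk at least $c\bar\varepsilon_n$ for large $n$.*

In each theorem, one bandwidth rule serves all $\kappa\ne\beta$.

Now let $\varphi$ be a Lipschitz function, such as the distance to a closed set $\Gamma$, and define
$$D(v)=\min_{0\le t\le T}\varphi(x_v(t,u)).$$

**Corollary.** *In the setting of Theorem 1, let $k=1$. The plug-in estimator of $D(v)$ has maximal mean absolute error $O(\varepsilon_n)$.*

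*Suppose that the noise is Gaussian, that the minimum for $v_0$ is attained at a single $\tau\in(0,T)$, and that $\varphi$ is $C^1$ near $y_0=x_{v_0}(\tau,u)$. Then $\varepsilon_n$ is the minimax rate, provided $\varphi'(y_0)$ lies outside a certain proper subspace of $v_0(y_0)^\perp$. For $d=2$ the last condition is $\varphi'(y_0)\neq0$.*

To describe the constant bandwidth estimator we need more notation. For $x=x_v(\cdot,u)$, let $U(t,r)$ be the fundamental matrix of $\dot y=v'(x(t))y$. Let $\Pi$ be the projection along $\ker P$ onto the space of values $y(0)$ of solutions that are bounded on $(-\infty,0]$. Define
$$\mathcal G(t,r)=U(t,0)\big[1_{\{r<t\}}I-1_{\{r<0\}}\Pi\big]U(0,r),\qquad t,r\le T.$$
As in [5], let $\psi(w)=\iint K(z)K(z+w\theta)\,dz\,d\theta$.

**Theorem 3.** *Assume (B1–4) with $s=2$, $k=1$ and $K\ge0$. Let $v=v_0$, $\lambda=\lambda(v)$, $\mu=\mu(v)$ and $\kappa=\mu/\lambda$. If $\kappa<1/2$, assume that only one eigenvalue has real part $-\mu$. Compute $\hat X$ from (1), using the whole sample and a constant bandwidth with $n^{c-1/(d+2)}\le h\le n^{-c}$ for some $c>0$. Put*
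$$\delta_n^2=\frac1{nh^{d-1}}\times\begin{cases}1,&\kappa>1/2,\\ \log(1/h),&\kappa=1/2,\\ h^{2\kappa-1},&\kappa<1/2,\end{cases}$$
$$M(t)=\frac12\int_{-\infty}^T\mathcal G(t,r)\int K(z)\langle v''(x(r))z,z\rangle\,dz\,dr.$$
*Then, in $C[0,T]$,*
$$\hat X(\cdot,u)-x=h^2(M+o_{\mathbb P}(1))+\delta_n\xi_n,$$
*where $\xi_n$ converges weakly to a nonzero centered Gaussian process $\xi$. If $\kappa>1/2$, then*
$$\xi(t)=\int_{-\infty}^T\mathcal G(t,r)\big(\psi(v)[\Sigma+vv^*]\big)^{1/2}(x(r))\,dW(r),$$
*where $W$ is a two-sided standard Brownian motion in $\mathbb R^d$. If $\kappa\le1/2$, then $\xi(t)=U(t,0)Z$ with $Z\sim\mathcal N(0,c_\kappa\bar\Sigma)$. Here*
$$\bar\Sigma=\lim_{m\to\infty}\frac1m\int_{-m}^0e^{-2\mu r}\mathcal G(0,r)\Sigma\,\mathcal G(0,r)^*dr,\qquad a=\lim_{t\to-\infty}e^{-\lambda t}x(t),$$
$$c_{1/2}=\frac{\psi(a)}{\lambda^2},\qquad c_\kappa=\frac1{\lambda^2}\int\Big(\int_0^\infty\theta^{\kappa-1}K(\theta a-z)\,d\theta\Big)^2dz\quad(\kappa<1/2).$$

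Thus the diffusion limit of [6] persists when $\kappa>1/2$. For $\kappa\le1/2$, the leading random error is created near the saddle and is then only transported along the curve.

Suppose that $M\not\equiv0$. The error in Theorem 3 then has order $h^2+\delta_n$. At best this is $n^{-2/(d+4-2\kappa)}$ for $\kappa<1/2$, and $(\log n/n)^{2/(d+3)}$ for $\kappa=1/2$. Both are slower than $\varepsilon_n$, so no constant bandwidth in the stated range is optimal.

Here are three examples, all with $s=2$.

- In the plane, $\beta=2/5$. The outgoing and incoming separatrices have reciprocal values of $\kappa$, so at most one of the two pairs has a slow rate. For eigenvalues $5$ and $-1$, the incoming pair has rate $n^{-2/5}$ and the outgoing pair has rate $n^{-11/30}$.

- Let $d=3$, so that $\beta=1/3$. Let $k=1$ and $\operatorname{tr}A_0=0$, as at a null point of a magnetic field. Then always $\kappa\le1/2$. If the stable eigenvalues are $-\mu_2<-\mu_1$, then $\kappa=\mu_1/(\mu_1+\mu_2)$, and the rate is $n^{-1/3}$ exactly when $\mu_2<2\mu_1$. No divergence constraint is imposed on the class $\mathcal V$ here.

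- Let $d=3$, with eigenvalues $6,2,-1$. Curves that leave the saddle along the slow direction have rate $n^{-1/3}$. The two curves that leave along the fast direction have rate $n^{-13/42}$, and so does the surface in Theorem 2. Different points of one smooth surface thus have different minimax exponents.

The closest earlier bound is due to Chen, Genovese and Wasserman [3]. For gradient fields, they bound the error of estimated basin boundaries by the uniform error of the field. In our model such a bound gives $(\log n/n)^{s/(2s+d)}$, and Theorem 2 improves on this by a power of $n$ for every $\kappa>0$. Arias-Castro, Mason and Pelletier [1] treat infinite time for gradient lines that run from a given point to a mode.

Minimax exponents that depend on eigenvalues at a critical point were recently found by Liu, Chang and Hu [7] for linear functionals in the Darcy inverse problem. Their lower bound at the threshold also adds perturbations over logarithmically many shells. The first-order formula in Lemma 1 is the Melnikov integral in the form given by exponential dichotomies; see Palmer [9]. The covariance calculation in Theorem 3 follows [6] away from the saddle.

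The proofs rest on two lemmas. The first is deterministic, and the second estimates the noise shell by shell around the saddle. Below, $n$ is large, and $c,C$ are positive constants that may change from line to line. For a field $f$ and a function $y$ of time, write
$$\ell_f(t)=\int_{-\infty}^T\mathcal G(t,r)f(x(r))\,dr,\qquad\|y\|_\mu=\sup_{t\le T}e^{\mu t}|y(t)|.$$

**Lemma 1.** *Let $v\in\mathcal V$, $u\in\mathbb S$, $x=x_v(\cdot,u)$ and $\mu=\mu(v)$.*

*(a) For $t\le0$, $|x(t)-z_v|\asymp e^{\lambda't}$, where $\lambda'$ is the real part of an unstable eigenvalue of $v'(z_v)$. Some $u$ has $\lambda'=\lambda(v)$.*

*The following hold uniformly in $v$ and $u$.*

*(b) $|x(t)-z_v|\ge ce^{\lambda(v)t}$ and $|\mathcal G(t,r)|\le Ce^{-\mu(t-r)}$ for all $t,r\le T$. There is a unit vector $q$ with $|\mathcal G(0,r)^*q|\asymp e^{\mu r}$ for $r<0$.*

*(c) If $\|f\|_{C^1}\le n^{-c}$, then $\|x_{v+f}(\cdot,u)-x-\ell_f\|_\mu\le n^{-c/2}(\|\ell_f\|_\mu+n^{-1})$.*

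*Proof.* Let $A=v'(z_v)$ have eigenvalues $\alpha_i$ and unit eigenvectors $e_i$. By (B3), this basis is uniformly well conditioned.

We use Levinson's theorem [4, Chapter 3, Section 8] in the following form. If $b=\int_{-\infty}^{t_0}|B|$ is small, then $\dot y=(A+B(t))y$ has a basis of solutions on $(-\infty,t_0]$ with
$$y_i(t)=e^{\alpha_it}(e_i+\epsilon_i(t)),\qquad|\epsilon_i|\le Cb,\qquad\epsilon_i(-\infty)=0.\tag6$$
To see the uniform bound, let $P_i$ project onto the eigenvectors whose eigenvalues have real part greater than $\Re\alpha_i$. Then $w=e^{-\alpha_it}y_i$ is the fixed point of the contraction
$$w\mapsto e_i+\int_{-\infty}^te^{(A-\alpha_i)(t-r)}(I-P_i)Bw\,dr-\int_t^{t_0}e^{(A-\alpha_i)(t-r)}P_iBw\,dr.$$

The function $\chi=x-z_v$ solves such an equation with $|B|\le C|\chi|$ and $t_0=0$. By (3), $b\le C\rho$. Hence $|\chi(t)|\asymp\sum_i|c_i|e^{t\Re\alpha_i}$, where only unstable indices occur. This proves the first claims of (a) and (b) for $t\le0$. The claim in (b) extends to $[0,T]$ because the flow is bi-Lipschitz and fixes $z_v$.

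To find a curve with $\lambda'=\lambda(v)$, take a small real $a\ne0$ in the spectral subspace with real part $\lambda(v)$. The equation
$$\chi(t)=e^{tA}a+\int_{-\infty}^te^{(t-r)A}\big[v(z_v+\chi(r))-A\chi(r)\big]dr$$
is solved by contraction in the norm $\sup_{t\le0}e^{-\lambda(v)t}|\chi(t)|$, since the bracket is quadratically small. Continue the solution until $|P(z_v+\chi)|=\rho$, and shift time.

Next apply (6) with $B=v'(x(t))-A$. The range of $\Pi$ is spanned by the unstable $y_i(0)$. It is close to $P\mathbb R^d$, so $\Pi$ is well defined and bounded. Let $\Pi_0$ project onto this range along the stable $y_i(0)$. For $t,r<0$, the bracket in the definition of $\mathcal G$ equals
$$1_{\{r<t\}}(I-\Pi_0)-1_{\{r\ge t\}}\Pi_0-\Pi(I-\Pi_0).$$
By (6), these terms contribute at most $Ce^{-\mu(t-r)}1_{\{r<t\}}$, $Ce^{-c(r-t)}1_{\{r\ge t\}}$ and $Ce^{ct+\mu r}$. Times in $[0,T]$ change only the constants. This proves the bound on $\mathcal G$. It also shows that, for bounded $F$, the function $\int\mathcal G(\cdot,r)F(r)\,dr$ is the unique bounded solution of
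$$\dot y=v'(x)y+F,\qquad Py(0)=0.$$

Take a row of $(y_1(r),\dots,y_d(r))^{-1}$ with $\Re\alpha_i=-\mu$, choosing $e_i$ real if $\alpha_i$ is real. Its real part $p(r)^*$ has norm $\asymp e^{\mu r}$ and satisfies $p(r)^*=p(0)^*U(0,r)$ and $p(0)^*\Pi=0$. So $q=p(0)/|p(0)|$ completes (b).

For (c), put $y=x_{v+f}(\cdot,u)-x$. By (2), $|y|\le Cn^{-c}$. Therefore
$$\dot y=v'(x)y+f(x)+E,\qquad|E|\le Cn^{-c}|y|.$$
Using (b) and splitting the integral at $r=-\mu^{-1}\log n$, we get
$$\|y-\ell_f\|_\mu\le C\int_{-\infty}^Te^{\mu r}|E(r)|\,dr\le Cn^{-c}\big(\|y\|_\mu\log n+n^{-1}\big).$$
Since $\|y\|_\mu$ is finite, (c) follows. □

The second lemma covers all the bandwidths in Theorems 1–3. For a constant bandwidth, put $h_*=h$ and $\hat z=z_v$ in the definition of $R$.

For (5), the usual uniform bound for kernel estimators gives $|\hat z-z_v|\le Cn^{-s/(2s+d)}\log n\le h_*$ with probability $1-O(n^{-1})$. We condition on a first half of the sample for which this holds. We again write $n$ for the size of the second half, which affects only constants.

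In all cases,
$$R(y)\asymp|y-z_v|+h_*,\qquad h\le h_*\le n^{-c},\qquad|h'|\le Ch/R,$$
and $nh^{d+2}\ge n^c$ on bounded sets. Let $R_j=e^jh_*$ for $0\le j\le J$, where $R_J\asymp1$ exceeds $\sup_GR$. Let $h_j$ be the bandwidth at $R=R_j$, and put
$$\sigma_j^2=\frac1{nR_jh_j^{d-1}},\qquad\mathsf B=\sum_jR_j^\kappa h_j^s,\qquad\mathsf S^2=\sum_jR_j^{2\kappa}\sigma_j^2.$$
Note that $\sigma_j\le n^{-c}$.

**Lemma 2.** *Let $v\in\mathcal V_\kappa(\mathcal U)$, $b=\ell_{\mathbb E\hat V-v}$ and $\eta=\ell_{\hat V-\mathbb E\hat V}$. With probability $1-O(n^{-1})$, uniformly in $u\in\mathcal U$ and $t\in[0,T]$,*
$$\hat X-x_v=b+\eta+O\big(n^{-c}(\mathsf B+\mathsf S)\big).\tag7$$
*For these $t$ and $u$ we have $|b|\le C\mathsf B$, and for $2\le m\le\log n$,*
$$(\mathbb E|\eta(t,u)|^m)^{1/m}\le C\sqrt m\,\mathsf S,\qquad\mathbb E\sup_t|\eta(t,u)|\le C\mathsf S,\tag8$$
$$\mathbb E\sup_{t,u}|\eta(t,u)|\le C\sum_jR_j^\kappa\sqrt{j+1}\,\sigma_j.\tag9$$
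*All constants are uniform in $v$.*

*Proof.* Since $\mathbb E\hat V(y)=\int K(z)v(y-h(y)z)\,dz$, we have $|\mathbb E\hat V-v|\le Ch^s$ and $|(\mathbb E\hat V)'-v'|\le Ch$.

For a matrix function $F$, let $S(F)$ be $n^{-1}\sum_iF(X_i)V_i$ minus its mean. Bernstein's inequality gives
$$(\mathbb E|S(F)|^m)^{1/m}\le C\big(\sqrt{m/n}\,\|F\|_2+m\|F\|_\infty/n\big).\tag{10}$$
Apply this to $\hat V$ and $\hat V'$ on a polynomially fine grid. As $nh^{d+2}\ge n^c$, it follows that
$$\|\hat V-v\|_{C^1}\le n^{-c}\quad\text{with probability }1-O(n^{-1}).\tag{11}$$

*One shell.* Let $\Phi_r$ be the flow of $v$. We may take $T$ to be an integer. On all our curves, $|v(y)|\asymp|y-z_v|$ for $t\le T$. Cover their points with $R_j\le R<eR_j$ by $O((R_j/h_j)^d)$ cubes of side $h_j$, and call the union $\Omega_j$. For $y\in\Omega_j$ and $0\le r\le1$,
$$R(\Phi_ry)\asymp|v(\Phi_ry)|+h_*\asymp R_j.$$
Split $[0,1]$ into a bounded number of intervals, on each of which $v(\Phi_ry)$ changes by at most half its length. This shows that the arc spends time at most $C\min(1,h_j/|v(y)|)\le Ch_j/R_j$ in any ball of radius $Ch_j$. Consequently,
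$$Z(y,t)=\int_0^t(\hat V-\mathbb E\hat V)(\Phi_ry)\,dr,\qquad0\le t\le1,$$
has the form $S(F)$, where $F$ is supported in $\{R\asymp R_j\}$ and
$$\|F\|_1\le C,\qquad\|F\|_\infty\le Cn\sigma_j^2.\tag{12}$$
The same is true of $h_j\partial_yZ$ and $(h_j/R_j)\partial_tZ$. By (10), all three have $L^m$ norm at most $C\sqrt m\,\sigma_j$ when $m\le\log^2n$.

Rescale $y$ by $h_j$ and $t$ by $h_j/R_j$. The parameter set becomes a union of at most $Ce^{Cj}$ cells of unit size in $\mathbb R^{d+1}$. Let $Z_j=\sup_{\Omega_j\times[0,1]}|Z|$. The Sobolev inequality on each cell gives
$$(\mathbb EZ_j^m)^{1/m}\le C\sqrt m\,e^{Cj/m}\sigma_j,\qquad d+2\le m\le\log^2n.$$
Taking $m=j+d+2$ and then $m=\log n$, we obtain
$$\mathbb EZ_j\le C\sqrt{j+1}\,\sigma_j,\qquad\mathbb P\{Z_j>\sigma_j\log n\text{ for some }j\}=O(n^{-1}).\tag{13}$$

*Summation over shells.* Assign the time interval $[i,i+1]$, $i<T$, to shell $j$ if $R_j\le R(x(i))<eR_j$. By (4), such an $i$ has $e^{\mu i}\le CR_j^\kappa$. Summing a geometric series gives
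$$\sum_{i\text{ in shell }j}e^{\mu i}\le CR_j^\kappa.\tag{14}$$
This includes the innermost shell, where the curve spends infinite time. The bound on $b$ follows.

On $[i,i+1]$, the supremum and the total variation of $\mathcal G(t,\cdot)$ are at most $Ce^{\mu(i-t)}$. Integration by parts therefore gives, simultaneously for all $u\in\mathcal U$,
$$\|b+\eta\|_\mu+\|\eta\|_\mu\le C\mathsf B+C\sum_jR_j^\kappa Z_j,\qquad\|\eta\|_\mu\le C\sum_jR_j^\kappa Z_j.$$
With (13) this proves (9). With (11), (13) and Lemma 1(c) it proves (7).

For fixed $t\in[0,T]$ and $u$, write $\eta(t,u)=S(\sum_jF_j)$, where $F_j$ collects the intervals in shell $j$. The argument for (12), together with (14), gives
$$\|F_j\|_2^2\le CnR_j^{2\kappa}\sigma_j^2,\qquad\|F_j\|_\infty\le CnR_j^\kappa\sigma_j^2.\tag{15}$$
The supports of the $F_j$ have bounded overlap, so (10) yields the first bound in (8).

Finally, an increment of $U(0,t)\eta(t,u)$ over a subinterval of $[0,T]$ of length $\theta\le1$ equals $S(F)$ with
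$$\|F\|_1\le C\theta,\qquad\|F\|_\infty\le Ch_J^{-d}\min(h_J,\theta).$$
Its $L^4$ norm is thus at most $C\sigma_J\sqrt\theta$. Kolmogorov's chaining bound gives the second part of (8). □

*Proof of the upper bounds in Theorems 1 and 2.* The loss is bounded, so the exceptional events contribute $O(n^{-1})$. Write $\omega_j$ for the value of $\omega$ at $R=R_j$. Then
$$h_j^s=\Big(\frac{\omega_j}{NR_j}\Big)^\beta,\qquad\sigma_j^2=\frac N{n\omega_j}\,h_j^{2s}.$$

If $N=n$ and $\omega=1$, then $\mathsf S\le\mathsf B=n^{-\beta}\sum_jR_j^{\kappa-\beta}$. This is $O(n^{-\beta})$ for $\kappa>\beta$. For $\kappa<\beta$ it has order $n^{-\beta}h_*^{\kappa-\beta}=h_*^{s+\kappa}$. If $\kappa=\beta$ and $N=n\log n$, both $\mathsf B$ and $\mathsf S$ have order $N^{-\beta}\log n$. The bound in Theorem 1 now follows from (7) and (8).

In Theorem 2 with $\kappa\ne\beta$, we have $\omega_j=j+1$ and $\sqrt{j+1}\,\sigma_j=h_j^s$. By (7) and (9), the risk is at most
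$$Cn^{-\beta}\sum_j(j+1)^\beta R_j^{\kappa-\beta}\le C\bar\varepsilon_n.$$

If $\kappa=\beta$, then $N=n$ and $\omega=1$. Both $\hat X$ and $x_v$ are uniformly Lipschitz in $(t,u)$, so it suffices to bound the error on a net of mesh $1/n$. By (8) with $m=\log n$, the risk is at most $C(\mathsf B+\sqrt{\log n}\,\mathsf S)\le Cn^{-\beta}\log n$. □

*Proof of the lower bounds in Theorems 1 and 2.* Let $x=x_{v_0}(\cdot,u)$ and $\mu=\mu(v_0)$. By (3),
$$|x(t)-x(r)|\ge c|x(t)|\min(1,|t-r|)\tag{16}$$
for $t,r\le0$. Applying the bi-Lipschitz map $\Phi_T$ extends this to $t,r\le T$.

*The perturbation.* Let $\mathcal I\subset(-\infty,-1]$ be a compact interval on which $|x(t)|\asymp e^{\lambda t}$, where $\lambda=\mu/\kappa$. For a number $H$ between $n/\log n$ and $n\log n$, set
$$g(t)=(He^{\lambda t})^{-1/(2s+d-1)}.$$
We will choose $\mathcal I$ so that $g(t)\le c_1e^{\lambda t}$ on it, with $c_1$ small. Let $p(t)=\mathcal G(0,t)^*q$ be as in Lemma 1(b). Take a smooth $\phi\ge0$ that is supported in the unit ball and equals one on the ball of radius $1/2$. Define
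$$f(y)=c_0\int_{\mathcal I}\frac{p(t)}{|p(t)|}\,g(t)^{s-1}e^{\lambda t}\,\phi\Big(\frac{y-x(t)}{g(t)}\Big)dt.$$

For a given $y$, all contributing times satisfy $e^{\lambda t}\asymp|y|$. By (16), they lie in an interval of length $Cg(t)e^{-\lambda t}$. Hence the derivatives of $f$ of order $l$ at $y$ are at most $C_lc_0g(t)^{s-l}$. It follows that
$$\|f\|_{C^s}\le Cc_0,\qquad\|f\|_{C^1}\le n^{-c},\qquad\|f\|_2^2\le Cc_0^2\int_{\mathcal I}g^{2s+d-1}e^{\lambda t}dt=\frac{Cc_0^2|\mathcal I|}H.$$
Also, $f$ is supported in $\mathbb B$ and vanishes near $0$. For small $c_0$, the field $v=v_0+f$ therefore belongs to $\mathcal V$ and has the same zero and Jacobian there as $v_0$. The Kullback–Leibler divergence between the two laws of the sample is at most
$$Cc_0^2\,n|\mathcal I|/H.\tag{17}$$

In the integral defining $f(x(r))$, only times with $|t-r|\le Cg(t)e^{-\lambda t}\le Cc_1$ contribute. For these times $p(r)^*p(t)\ge|p(t)|^2/2$, because $|\dot p|\le C|p|$. The factor $\phi$ equals one when $|t-r|\le cg(t)e^{-\lambda t}$. By Fubini's theorem,
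$$q^*\ell_f(0)\asymp\|\ell_f\|_\mu\asymp\Delta:=c_0H^{-\beta}\int_{\mathcal I}e^{(\kappa-\beta)\lambda t}dt.$$
In every case below, $\Delta\ge1/n$. Lemma 1(c) then gives
$$|x_v(0,u)-x(0)|\ge c\Delta.\tag{18}$$

*Condition (4).* If $\lambda=\lambda(v_0)$, then $v$ satisfies (4) on all of $\mathbb S$, by Lemma 1(b).

Suppose instead that $\lambda=\lambda_u<\lambda(v_0)$, and put $t_0=\min\mathcal I-C_1$ with $C_1$ large. By (2), $|x_v(\cdot,u)-x|\le C\|f\|_\infty=o(e^{\lambda t_0})$. This gives (4) for $t\ge t_0$.

For $t\le t_0$, (3) keeps $x_v(t,u)$ in the neighborhood of $0$ where $f$ vanishes. The component of $x(t_0)$ along the eigenvectors with $\Re\alpha_i=\lambda$ accounts for nearly all of its length, and the same is then true of $x_v(t_0,u)$. Apply (6) to the equation satisfied by $x_v(\cdot,u)$ on $(-\infty,t_0]$. It gives $|x_v(t,u)|\ge ce^{\lambda t}$ there, as required.

*One curve.* Take $\lambda=\lambda_u$ and a small $\vartheta>0$, and make the following choices.

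- If $\kappa>\beta$, take $\mathcal I=[-2,-1]$ and $H=n$.
- If $\kappa=\beta$, take $\mathcal I=[-\vartheta\log n,-1]$ and $H=n\log n$.
- If $\kappa<\beta$, take $\mathcal I=[t_1,t_1+1]$ and $H=n$, where $e^{\lambda t_1}$ is a large constant multiple of $n^{-1/(2s+d)}$.

In each case $g\le c_1e^{\lambda t}$ on $\mathcal I$, the divergence (17) is bounded, and $\Delta\asymp\varepsilon_n$. The two-point bound [11, Theorem 2.2] and (18) finish the proof of Theorem 1.

*All curves.* Take $\lambda=\lambda(v_0)$, and choose $u_0$ with $\lambda_{u_0}=\lambda$. If $\kappa<\beta$, the preceding construction at $u_0$ is enough. Otherwise take $\mathcal I=[-2,-1]$ and $H=n/\log n$ when $\kappa>\beta$, and $\mathcal I=[-\vartheta\log n,-1]$ and $H=n$ when $\kappa=\beta$. Now $\Delta\asymp\bar\varepsilon_n$, and (17) is at most $Cc_0^2\log n$.

Since $k\ge2$, there are at least $n^{\lambda\vartheta}$ points $u_i\in\mathbb S$ within distance $Cn^{-\lambda\vartheta}$ of $u_0$, with mutual distances at least $n^{-2\lambda\vartheta}$. By (2) and Lemma 1(b), the curves $x_i=x_{v_0}(\cdot,u_i)$ satisfy $|x_i(t)|\asymp e^{\lambda t}$ on $\mathcal I$, uniformly in $i$. Construct a perturbation $f_i$ along each $x_i$.

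We claim that $f_i$ vanishes on $x_j((-\infty,0])$ for $j\ne i$. Suppose that $|x_i(t)-x_j(r)|\le g(t)$ for some $t\in\mathcal I$ and $r\le0$. Move both points forward by the time $-\max(t,r)\le\vartheta\log n$. Their distance is then at most $n^{C\vartheta}g(t)$, and one of them has $|Px|=\rho$. By (3), the other reaches $|Px|=\rho$ within time $Cn^{C\vartheta}g(t)$. Hence $|u_i-u_j|\le Cn^{C\vartheta}g(t)$, which is impossible if $\vartheta$ is small.

By uniqueness, $x_{v_0+f_i}(0,u_j)=x_j(0)$ for $j\neq i$. Together with (18), this shows that the fields $v_0+f_i$ are pairwise $c\Delta$ apart in the loss of Theorem 2. For small $c_0$, their divergences from $v_0$ are a small fraction of the logarithm of their number. The bound for many hypotheses [11, Theorem 2.5] completes the proof. □

*Proof of the Corollary.* The upper bound holds because $\varphi$ is Lipschitz.

For the lower bound, put $q=\varphi'(y_0)$. Since $\tau$ is an interior minimum, $q\perp v_0(y_0)$. Since $k=1$, the range of $\Pi$ is spanned by $v_0(x(0))$. Thus
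$$p(r):=\mathcal G(\tau,r)^*q=U(\tau,r)^*q,\qquad r<\tau,$$
is a combination of the stable rows of $(y_1(r),\dots,y_d(r))^{-1}$, transposed. By (6), $|p(r)|\asymp e^{\mu r}$ unless all the coefficients with $\Re\alpha_i=-\mu$ vanish. Their vanishing defines the exceptional subspace.

Use this $p$ in the construction for one curve, and put $y=x_v(\cdot,u)-x$. Lemma 1(c) gives $q^*y(\tau)\ge c\Delta$, and $|y|\le C\Delta$ on $[0,T]$. By (16), $f$ vanishes in a fixed neighborhood of $x([0,T])$, so also $|\dot y|\le C\Delta$ on $[0,T]$. Any minimizers $\tau_n$ for $v$ tend to $\tau$. Therefore
$$D(v)=\varphi(x(\tau_n))+q^*y(\tau)+o(\Delta)\ge D(v_0)+c\Delta,$$
and the two-point bound applies. □

*Proof of Theorem 3.* Here $\sigma_j^2=(nR_jh^{d-1})^{-1}$, so $\mathsf B\asymp h^2$ and $\mathsf S\asymp\delta_n$. Taylor's formula and Lemma 1(b) give $b=h^2(M+o(1))$. By (7), it remains to find the limit of $\eta/\delta_n$.

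The increment bound at the end of the proof of Lemma 2, together with (8), gives tightness. By (15), the coefficient of each $V_i$ in $\eta(t)$ is $O(n^{-c}\delta_n)$, so Lindeberg's condition holds. We only have to compute the covariance. With
$$F_t(z)=h^{-d}\int_{-\infty}^T\mathcal G(t,r)K\Big(\frac{x(r)-z}h\Big)dr,$$
it equals
$$\operatorname{Cov}(\eta(t),\eta(t'))=\frac1n\int F_t\,[\Sigma+vv^*]\,F_{t'}^*\,dz+O(n^{-1}),\tag{19}$$
and $n^{-1}=o(\delta_n^2)$.

By (6), as $r\to-\infty$,
$$x(r)=e^{\lambda r}(a+o(1)),\qquad v(x(r))=e^{\lambda r}(\lambda a+o(1)),\qquad a\ne0.$$
Also, $Q(r)=e^{-\mu r}\mathcal G(0,r)$ is a nonzero trigonometric polynomial plus $o(1)$. Its frequencies are the imaginary parts of the eigenvalues with real part $-\mu$. Thus $\bar\Sigma$ exists and is nonzero.

Let $\kappa\ge1/2$. By (15), the times with $e^{\lambda r}<h\log n$ contribute $o(\delta_n^2)$ to the variance. For the other times, write (19) as a double integral in $r$ and $r'$. By (16), only $|r'-r|\le Che^{-\lambda r}$ contributes. With $r'=r+h\theta$, we have uniformly
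$$\frac{x(r')-x(r)}h=\theta v(x(r))+o(1).$$
The covariance is therefore
$$\frac1{nh^{d-1}}\int_{\lambda^{-1}\log(h\log n)}^T\mathcal G(t,r)\big(\psi(v)[\Sigma+vv^*]\big)(x(r))\,\mathcal G(t',r)^*dr+o(\delta_n^2).$$

As $r\to-\infty$, $\psi(v(x(r)))\sim e^{-\lambda r}\psi(a)/\lambda$. If $\kappa>1/2$, the integrand is $O(e^{(2\mu-\lambda)r})$, and the integral converges to the covariance of the stated process. If $\kappa=1/2$, the integrand equals
$$\lambda^{-1}\psi(a)\,U(t,0)Q(r)\Sigma Q(r)^*U(t',0)^*+o(1),$$
and the range of integration has length $\sim\lambda^{-1}\log(1/h)$. This gives $c_{1/2}$.

Let $\kappa<1/2$. By the assumption on the eigenvalues, $Q(r)$ has a limit $Q_\infty$, and $\bar\Sigma=Q_\infty\Sigma Q_\infty^*$. By (15), the times with $e^{\lambda r}>mh$ contribute at most $Cm^{2\kappa-1}\delta_n^2$ to the variance. For the other times, substitute $e^{\lambda r}=h\theta$. Their contribution to $h^{d-\kappa}F_t(hz)$ converges, boundedly and with bounded support, to
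$$U(t,0)\,Q_\infty\,\lambda^{-1}\int_0^m\theta^{\kappa-1}K(\theta a-z)\,d\theta.$$
On this support $v(hz)\to0$. Insert the limit into (19) and let $m\to\infty$. The normalized covariance tends to $c_\kappa U(t,0)\bar\Sigma\,U(t',0)^*$. The constant $c_\kappa$ is finite because $0<\kappa<1/2$, and it is positive because $K\ge0$. □
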